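# Low-Rank Matrix Recovery with a Subgradient Oracle: Two Sharp Thresholds for the Initialization Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scaled subgradient method recovers an $n\times n$ matrix of rank $r$ from a convex loss that is $L$-Lipschitz and $\mu$-sharp on low-rank matrices. Its guarantee requires an initial error of at most $0.02\,\sigma_r/\chi$, where $\chi=L/\mu$ and $\sigma_r$ is the smallest nonzero singular value of the target. We determine how far any algorithm that queries values and subgradients can enlarge this radius. Write the radius as $\rho\,\sigma_r/\chi$ and let $\chi$ be large. For $\rho<2$, $O(\chi^2)$ queries suffice. For $2<\rho<2\sqrt{2r}$, the query complexity is $\exp(\Theta(r\rho^2))$, independent of $n$. For $\rho>2\sqrt{2r}$, it is $(\rho/\sqrt r)^{\Theta(nr)}$. The last two statements hold up to a factor $\chi^2$. Under approximate sharpness, we also find the exact noise tolerance and error floor of algorithms whose query count is subexponential in $r$. The lower bounds are unconditional and allow randomization and queries of any rank.

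## 1 Introduction

A rank-$r$ matrix $X_\star\in\mathbb R^{n\times n}$ observed through corrupted measurements is often estimated by solving
$$\underset{\operatorname{rank}(X)\le r}{\text{minimize}}\quad f(X),$$
where $f$ is convex and nonsmooth. Tong, Ma and Chi [TMC21] analyze this problem under two conditions on $f$, restricted $L$-Lipschitz continuity and restricted $\mu$-sharpness. Their scaled subgradient method (ScaledSM) reaches accuracy $\epsilon$ in $O(\chi^2\log(1/\epsilon))$ iterations, where $\chi=L/\mu$. This count involves neither $n$, nor $r$, nor the condition number of $X_\star$. It comes with two requirements:

- The initial error must be at most $0.02\,\sigma_r(X_\star)/\chi$.
- If sharpness holds only up to an additive error $\xi$, then $\xi$ must be at most $10^{-3}\mu\sigma_r(X_\star)/\chi$. The guaranteed final error is $30\xi/\mu$.

Both requirements tighten as $\chi$ grows, for example when the fraction of outliers approaches one half. One might hope to relax them by overparameterizing, by escaping stationary points, or by using the convexity of $f$ on the full matrix space. This paper finds the limits of all such strategies.

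### 1.1 Main contributions

Write the initial error as $\rho\,\sigma_r(X_\star)/\chi$. We count the queries needed to enter the region where ScaledSM is guaranteed to converge.

- **A first threshold at $\rho=2$.** A different subgradient method allows any constant below $2$ in place of $0.02$. Above $2$, every algorithm needs a number of queries exponential in the rank.
- **An intermediate regime.** Up to $\rho=2\sqrt{2r}$, the complexity remains independent of $n$. A branching subgradient method uses $\chi^2e^{O(r\rho^2)}$ queries, and the order of this exponent is optimal.
- **A second threshold at $\rho=2\sqrt{2r}$.** Here the exponent jumps from order $r^2$ to order $nr$. Beyond this point, restarting from a net of the initial ball is optimal up to the constant in the exponent.
- **The exact effect of noise.** Let $\xi=\zeta\mu\sigma_r(X_\star)/\chi$. The parabola $\zeta=\rho-\rho^2/2$ separates the initializations that can be improved with $e^{o(r)}$ queries from those that cannot. Below it, the optimal error is $(1-\sqrt{1-2\zeta})\,\sigma_r(X_\star)/\chi$.

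| Initial radius | Lower bound | Upper bound |
|---|---|---|
| $\rho<2$ | – | $O(\chi^2)$ |
| $2<\rho<2\sqrt{2r}$ | $e^{\Omega(r\rho^2)}$ | $\chi^2e^{O(r\rho^2)}$ |
| $\rho>2\sqrt{2r}$ | $(\rho/\sqrt r)^{\Omega(nr)}$ | $\chi^2(\rho/\sqrt r)^{O(nr)}$ |

*Table 1: Query complexity when $\rho$ stays a fixed factor away from the thresholds and $\chi/\rho$ is sufficiently large. See Theorem 1.*

### 1.2 Related work

**Subgradient methods under sharpness.** For a $\mu$-sharp, $\lambda$-weakly convex function, Davis, Drusvyatskiy, MacPhee and Paquette [DDMP18] exclude spurious stationary points within distance $2\mu/\lambda$ of the solutions. They prove linear convergence from within $\mu/\lambda$. Our upper bound for $\rho<2$ rests on the same balance between sharpness and curvature, and is the part of this paper closest to known results. Applications to low-rank recovery appear in [LZSV20, CCD+21]. The preconditioning of [TMC21] was extended to general composite problems in [DJ22] and to overparameterized ones in [DJL25]. These works give local upper bounds. We know of no earlier query lower bound in terms of the initial radius for this class, and no earlier description of the intermediate regime.

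**Landscapes and warm starts.** For least squares, [ZSL19, ZZ20] relate the restricted isometry constant to the size of a neighborhood free of spurious local minima. Sharp landscape guarantees for the matrix LASSO are given in [MZ26]. Counterexamples of this kind obstruct local search on a given formulation, but do not constrain other algorithms.

**Oracle complexity.** We use the model of [NY83]. Recent bounds for weakly convex functions [LP26] concern approximate stationarity rather than recovery. Our hard losses adapt a device from convex geometry, in which a random point is attached to a ball and can be detected only from a small cap of directions (see [BGK+01]). The new step is to arrange this among positive semidefinite matrices so that the distance to the resulting set is sharp on all rank-$r$ matrices, with the optimal constant. Our algorithm combines a trust-region Gauss–Newton model [BF95] with enumeration over a leading subspace, an idea used for unique games in [Kol11, ABS15].

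### 1.3 Paper organization and notation

Section 2 describes the model and the algorithm. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the appendices.

We write $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms. Tuples of matrices carry the Euclidean norm $\|\cdot\|$, and $P_{\mathcal E}$ is the orthogonal projection onto a subspace $\mathcal E$. We also use the dual pair of norms
$$\|S\|_{F,2r}=\Big(\sum_{j\le 2r}\sigma_j(S)^2\Big)^{1/2},\qquad \|M\|_\sharp=\max_{\|S\|_{F,2r}\le1}\langle S,M\rangle .$$
The second is the spectral $2r$-support norm [MPS14].

## 2 Problem Formulation and Algorithms

### 2.1 Problem formulation

Let $n\ge3r$, and let $X_\star\in\mathbb R^{n\times n}$ have rank $r$ with $\sigma_r(X_\star)\ge\sigma$. The loss $f:\mathbb R^{n\times n}\to\mathbb R$ is convex and satisfies the conditions of Section 3.1 with parameters $L$, $\mu$ and $\xi=\zeta\mu\sigma/\chi$. The algorithm knows $r,\sigma,L,\mu,\zeta,\rho$. It also receives a rank-$r$ matrix $X_0$ with
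$$\|X_0-X_\star\|_F\le\rho\,\sigma/\chi. \tag{1}$$

A query is an arbitrary matrix $X\in\mathbb R^{n\times n}$. The oracle returns $f(X)$ and the element of $\partial f(X)$ of least Frobenius norm. Our upper bounds hold for any choice of subgradient.

For $\zeta=0$, let $\mathsf Q(\rho)$ be the least query budget with which a randomized algorithm, on every instance and with probability at least $2/3$, returns a rank-$r$ matrix $\widehat X$ satisfying
$$\|\widehat X-X_\star\|_F\le0.01\,\sigma/\chi .$$

In [TMC21], the initial error of $X_0=\mathbf L_0\mathbf R_0^\top$ is measured by
$$\operatorname{dist}^2=\inf_{\mathbf Q\in \mathrm{GL}(r)}\|(\mathbf L_0\mathbf Q-\mathbf L_\star)\Sigma_\star^{1/2}\|_F^2+\|(\mathbf R_0\mathbf Q^{-\top}-\mathbf R_\star)\Sigma_\star^{1/2}\|_F^2 .$$
Here $X_\star=U_\star\Sigma_\star V_\star^\top$ is a compact SVD, $\mathbf L_\star=U_\star\Sigma_\star^{1/2}$ and $\mathbf R_\star=V_\star\Sigma_\star^{1/2}$. By [TMC21, Lemma 2], $\operatorname{dist}$ is at most $(\sqrt2+1)^{1/2}$ times the Frobenius error. Thus $\widehat X$ meets the initial condition of ScaledSM.

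**Normalization.** After rescaling $X$ and $f$, we may assume
$$\mu=1,\qquad L=\sigma=\chi,\qquad \xi=\zeta .$$
Then (1) reads $\|X_0-X_\star\|_F\le\rho$. We use these units for the algorithm, the hard instances and Appendices A–D. We also set
$$\bar\rho=\max\{1,\rho\},\qquad \alpha=\bar\rho/\chi .$$

### 2.2 Branching subgradient method

Choose orthonormal row and column bases in which $X_0=\operatorname{diag}(M_0,0)$ with $M_0\in\mathbb R^{r\times r}$. Nearby rank-$r$ matrices are parameterized by $z=(A,B,C)$ through
$$X(z)=\begin{pmatrix}M&B\\ C&CM^{-1}B\end{pmatrix},\qquad M=M_0+\omega A .$$
We take $\omega=1$, except when the initial error is measured by $\operatorname{dist}$, where we take $\omega=\sqrt2$. Let $J_z$ be the derivative of $X(\cdot)$ at $z$. For an increment $h=(A_h,B_h,C_h)$, define
$$\widetilde B_h=B_h-\omega A_hM^{-1}B,\qquad \widetilde C_h=C_h-\omega CM^{-1}A_h .$$

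**Probe.** Fix a radius $t\in(0,1]$, and let $N=\lceil4\chi^2\rceil$ and $\eta=t/(2\chi\sqrt N)$. A probe at $z$ starts from $h_1=0$ and runs
$$S_i\in\partial f\big(X(z)+J_zh_i\big),\qquad h_{i+1}=\Pi_t\big(h_i-\eta J_z^*S_i\big),\qquad 1\le i\le N,$$
where $\Pi_t$ is the projection onto the ball of radius $t$. Let $\bar h$ and $\bar S$ be the averages of $h_1,\dots,h_N$ and $S_1,\dots,S_N$, and let $\bar v=J_z^*\bar S$. The probe then evaluates $f$ at the *candidate* $X(z+\bar h)$. It uses at most $5\chi^2$ queries when $\chi\ge2$.

**Moves.** Let $\sum_iw_ip_iq_i^\top$ be a full SVD of the lower right $(n-r)\times(n-r)$ block of $\bar S$, with $w_1\ge w_2\ge\cdots$. For $1\le j\le2r$, put
$$\mathcal E_j=\big\{h:\ \widetilde C_h^\top p_i=0,\ \widetilde B_hq_i=0\ \text{ for all }i\le j\big\}^\perp . \tag{2}$$
This space has dimension at most $2rj$, so its unit sphere has a $1$-net $\mathcal N_j$ of size at most $3^{2rj}$. Given a parameter $\delta>0$, there are two kinds of moves:

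- The *descent move* goes to $z^+=z-t\bar v/\|\bar v\|$, with $z^+=z$ if $\bar v=0$. It has weight $1$.
- A *jump* goes to $z+\frac{\delta\sqrt j}{4}u$, for some $j\le2r$ and $u\in\mathcal N_j$. It has weight $j$.

**Search.** Given a set of roots and a radius $\rho_0$, explore from each root every sequence of moves of total weight at most $\rho_0^2/t^2$. Discard nodes with $\|z\|>3\bar\rho$ and probe all the others. Return the candidate with the smallest loss.

The jumps are useful for the following reason. The map $X(\cdot)$ is nonlinear only in its lower right block, and restricted Lipschitz continuity allows that block of a subgradient only a few large singular values. Below the second threshold, curvature can therefore mislead the descent move only when a sizable part of the error lies in some $\mathcal E_j$. In that case a jump guesses its direction.

## 3 Theoretical Guarantees

### 3.1 Geometric assumptions

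The two conditions are those of [TMC21].

**Definition 1 (Restricted Lipschitz continuity).** We require $|f(X_1)-f(X_2)|\le L\|X_1-X_2\|_F$ whenever $\operatorname{rank}(X_1-X_2)\le2r$.

**Definition 2 (Restricted sharpness).** We require $f(X)-f(X_\star)\ge\mu\|X-X_\star\|_F-\xi$ whenever $\operatorname{rank}(X)\le r$. Sharpness is *exact* if $\xi=0$ and *approximate* otherwise.

### 3.2 Main results

The first theorem treats exact sharpness. It is proved in Appendix B.

**Theorem 1 (Three regimes).** *For every $\delta\in(0,1/2]$ there are $c_1,c_2>0$, depending only on $\delta$, such that the following hold whenever $\rho\ge1$ and $\chi\ge200\rho/\delta$.*

*(a) If $\rho\le2(1-\delta)$, then $\mathsf Q(\rho)\le c_2\chi^2$.*

*(b) If $2(1+\delta)\le\rho\le2(1-\delta)\sqrt{2r}$, then*
$$\tfrac14\,e^{c_1r\rho^2}\le\mathsf Q(\rho)\le\chi^2e^{c_2r\rho^2}.$$

*(c) If $\rho\ge2(1+\delta)\sqrt{2r}$, then*
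$$\tfrac14\,(\rho/\sqrt r)^{c_1nr}\le\mathsf Q(\rho)\le\chi^2(\rho/\sqrt r)^{c_2nr}.$$

*The upper bounds are attained deterministically. The lower bounds hold even for the weaker goal $\|\widehat X-X_\star\|_F\le2\sigma/\chi$. All statements remain true if (1) is replaced by $\operatorname{dist}\le\rho\sigma/\chi$.*

Thus $2$ is the supremum of the constants that can replace $0.02$ in a guarantee that is free of $n$ and $r$, whatever the algorithm. Already for $r=1$, a constant above $2\sqrt2$ forces $e^{\Omega(n)}$ queries.

**Remark 1.** The output $\widehat X$ satisfies (1) with $\rho=1$ and with $\sigma/100$ in place of $\sigma$. Repeating part (a) therefore gives error $\epsilon\sigma$ after $\mathsf Q(\rho)+O(\chi^2\log(1/\epsilon))$ queries.

For approximate sharpness, define
$$\psi(\rho,\zeta)=\begin{cases}1-\sqrt{1-2\zeta},&\zeta<\rho-\rho^2/2,\\ \rho,&\zeta>\rho-\rho^2/2.\end{cases}$$

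**Theorem 2 (Exact error floor).** *Fix $\rho>0$, $\zeta\ge0$ with $\zeta\ne\rho-\rho^2/2$, and $\delta>0$. There are $c_1,c_2>0$, depending only on $(\rho,\zeta,\delta)$, such that the following hold for all $\chi\ge c_2$.*

*(a) A deterministic algorithm achieves Frobenius error at most $(\psi+\delta)\sigma/\chi$ with $c_2\chi^2$ queries.*

*(b) If $\delta<\psi$, every algorithm that achieves Frobenius error at most $(\psi-\delta)\sigma/\chi$ with probability $2/3$ on all instances needs at least $\frac14e^{c_1r}$ queries.*

The proof is in Appendix C. The parabola peaks at $\zeta=1/2$, which is the sharp counterpart of the constant $10^{-3}$ in [TMC21]. The sharp counterpart of the floor $30\xi/\mu$ is
$$\frac{2}{1+\sqrt{1-2\zeta}}\cdot\frac{\xi}{\mu}.$$
Minimizing $f$ over a fine grid of rank-$r$ matrices gives an error arbitrarily close to $\xi/\mu$. The extra factor is therefore the cost of a subexponential query budget.

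**The hard instances.** All the lower bounds come from one family. Fix $1\le k\le n-r$ and $\gamma\in(0,1)$, and let $b=\rho/(\sqrt2\,\chi(1+\alpha))$. For $U\in\mathbb R^{k\times r}$ with $\|U\|_F=1$, define
$$X_U=\chi\begin{pmatrix}I_r&bU^\top\\ bU&b^2UU^\top\end{pmatrix},\qquad X_0=\chi\begin{pmatrix}I_r&0\\0&0\end{pmatrix},$$
padded with zeros to size $n\times n$. Let $\mathcal C_0$ consist of the convex combinations $\sum_i\lambda_iX_{U_i}$ with $\|\sum_i\lambda_iU_i\|_F\le\gamma$. This set is nonempty, convex and compact. Put
$$\mathcal C_U=\operatorname{conv}\big(\mathcal C_0\cup\{X_U\}\big),\qquad f_U(X)=\chi\min_{Z\in\mathcal C_U}\|X-Z\|_\sharp .$$
Every element of $\mathcal C_0$ averages matrices with different column spaces, so it is far from rank $r$. This makes $f_U$ sharp. At the same time, a query reveals the extra vertex $X_U$ only when $U$ lies in a small cap.

**Proposition 1.** *Let $\bar k=\min\{k,2r\}$. Suppose that $\alpha\le1/200$ and*
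$$(1-5\alpha)\,\frac{\rho^2(1-\gamma^2)}{2\sqrt{\bar k}}\ \ge\ \rho(1+\gamma)-\zeta. \tag{3}$$
*Then each $f_U$ is a valid instance with $X_\star=X_U$, under either measure of the initial error. Any algorithm that, for every $U$, returns with probability $2/3$ a matrix within Frobenius distance $(1-\alpha)\rho\sqrt{1-\gamma^2}$ of $X_U$ needs at least*
$$\tfrac13\,(1-\gamma^2)^{-(kr-1)/2}$$
*queries.*

The proof is in Appendix D. These targets are positive semidefinite, with condition number at most $1+\alpha^2$. Each is a global minimizer of its loss, and the optimal value is known to be zero.

### 3.3 A case study: least absolute deviations

Let $f(X)=\|\mathcal A(X-X_\star)\|_1$. Suppose the linear map $\mathcal A$ has the mixed-norm restricted isometry property
$$\delta_1\|M\|_F\le\|\mathcal A(M)\|_1\le\delta_2\|M\|_F\qquad\text{whenever }\operatorname{rank}(M)\le2r .$$
Then Definitions 1 and 2 hold with $\chi=\delta_2/\delta_1$, so all our upper bounds apply. They also apply with outliers and noise, through [TMC21, Proposition 2].

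The losses $f_U$ are not of this form. Nevertheless, the constant $2$ also limits local search on least absolute deviations. The following example is verified in Appendix E.

**Proposition 2.** *For every $\chi\ge6$ there are a map $\mathcal A:\mathbb R^{2\times2}\to\mathbb R^4$ with $\delta_2/\delta_1\le\chi$ and rank-one matrices $X_\star,X_0$ such that*
$$\|X_0-X_\star\|_F=\frac{2\sigma_1(X_\star)}{\chi-3}$$
*and $X_0$ is a strict local minimizer of $f$ among rank-one matrices. For one subgradient at $X_0$, both search directions of ScaledSM vanish.*

## 4 Discussions

Under restricted Lipschitz continuity and sharpness, the cost of recovery becomes exponential in the rank at radius $2\sigma_r/\chi$. It becomes exponential in the dimension at radius $2\sqrt{2r}\,\sigma_r/\chi$. A guarantee that avoids these costs must use more than the two geometric conditions and oracle access. Our lower bounds do not cover, for example, algorithms that read a random measurement operator directly.

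Several questions remain. The constants in the exponents of Theorem 1 do not match, and we have not shown that the factor $\chi^2$ must multiply the exponential. The thresholds are located only for large $\chi$. Finally, the radius $2\sigma_r/\chi$ is approached by the method of Section 2.2, and we do not know whether ScaledSM itself approaches it with suitable stepsizes.

## A Technical Lemmas

The first lemma follows the proof of [TMC21, Lemma 5], with $2r$ in place of $r$.

**Lemma 1.** *If $S$ is a subgradient of $f$, or an average of subgradients, then $\|S\|_{F,2r}\le\chi$. Hence $|\langle S,M\rangle|\le\chi\|M\|_F$ when $\operatorname{rank}(M)\le2r$, and every submatrix $W$ of $S$ satisfies $\sigma_j(W)\le\chi/\sqrt{\min\{j,2r\}}$.*

*Proof.* Let $S\in\partial f(X)$, and let $S'$ be its best rank-$2r$ approximation. Then
$$\|S'\|_F^2=\langle S,S'\rangle\le f(X+S')-f(X)\le\chi\|S'\|_F .$$
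The bound passes to averages because $\|\cdot\|_{F,2r}$ is a norm. The two consequences follow from von Neumann's trace inequality and from $\sigma_j(W)\le\sigma_j(S)$. ∎

**Lemma 2.** *We have $\|M\|_\sharp\ge\|M\|_F$, with equality if $\operatorname{rank}(M)\le2r$. The function $\tau(Z)=\sum_{j>r}\sigma_j(Z)$ is concave on positive semidefinite matrices. If $\operatorname{rank}(Z)\le r+k$ and $\operatorname{rank}(X)\le r$, then*
$$\|X-Z\|_\sharp\ge\tau(Z)/\sqrt{\min\{k,2r\}}.$$

*Proof.* The choice $S=M/\|M\|_F$ gives the first inequality. Von Neumann's inequality gives the reverse one when $\operatorname{rank}(M)\le2r$.

For $Z\succeq0$, $\tau(Z)$ is the minimum of $\langle P,Z\rangle$ over orthogonal projections $P$ of rank $n-r$. It is therefore concave.

Taking $S$ to be the polar factor of $M$ divided by $\sqrt{2r}$ shows that $\|M\|_\sharp\ge\|M\|_*/\sqrt{2r}$. By the Eckart–Young–Mirsky theorem, $\|X-Z\|_*\ge\tau(Z)$ and $\|X-Z\|_F\ge\tau(Z)/\sqrt k$. The last claim follows. ∎

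**Lemma 3.** *Let $u$ be uniform on the unit sphere of $\mathbb R^D$. A closed ball of radius $s<1$ contains $u$ with probability at most $\frac12s^{D-1}$.*

*Proof.* Suppose $\|u-w\|\le s$. Then $w\ne0$ and
$$\langle u,w\rangle\ge\tfrac12\big(1-s^2+\|w\|^2\big)\ge\sqrt{1-s^2}\,\|w\| .$$
So $u$ lies in a cap of angular radius $\arcsin s$. This settles $D=1$. For $D\ge2$, the cap has measure
$$\int_0^{\arcsin s}\sin^{D-2}\phi\,d\phi\Big/\Big(2\int_0^{\pi/2}\sin^{D-2}\theta\,d\theta\Big).$$
Substitute $\sin\phi=s\sin\theta$ in the numerator and use $d\phi\le s\,d\theta$. ∎

For the next two lemmas, assume $\alpha\le1/200$ and $\|X_0-X_\star\|_F\le2\bar\rho$. Set $\beta=1+30\alpha$. For $\|z\|\le4\bar\rho$, Weyl's inequality gives $\sigma_r(M)\ge\chi-2\bar\rho-4\sqrt2\,\bar\rho$. Hence
$$\|M^{-1}\|_{\rm op}\le\frac1{(1-8\alpha)\chi},\qquad \|CM^{-1}\|_{\rm op}\le5\alpha,\qquad \|M^{-1}B\|_{\rm op}\le5\alpha. \tag{4}$$
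The upper left block of $X_\star$ is invertible for the same reason. Since $X_\star$ has rank $r$, we have $X_\star=X(z_\star)$ for some $z_\star$ with $\|z_\star\|\le\|X_0-X_\star\|_F$. Note also that $\|X(z)-X(z')\|_F\ge\|z-z'\|$. Write
$$R_z(h)=X(z+h)-X(z)-J_zh .$$

**Lemma 4 (Curvature).** *Let $\|z\|\le4\bar\rho$. For every $h$, the matrix $J_zh$ has rank at most $2r$, and $\|J_zh\|_F\le(\omega+11\alpha)\|h\|\le2\|h\|$.*

*Suppose also that $\|z+h\|\le4\bar\rho$. Let $S$ be as in Lemma 1, and define $\mathcal E_j$ from $S$ by (2). Then*
$$|\langle S,R_z(h)\rangle|\le\tfrac\beta2\|h\|^2. \tag{5}$$
*If moreover $\|P_{\mathcal E_j}h\|\le\delta\sqrt j/2$ for all $j\le2r$, then*
$$|\langle S,R_z(h)\rangle|\le\beta\|h\|\Big(\frac{\|h\|}{2\sqrt{2r}}+\frac\delta2\Big). \tag{6}$$

*Proof.* Put $P_1=CM^{-1}$, $P_2=M^{-1}B$ and $M'=M+\omega A_h$. Differentiation gives
$$J_zh=\begin{pmatrix}\omega A_h&B_h\\ C_h&P_1B_h+C_hP_2-\omega P_1A_hP_2\end{pmatrix}.$$
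By (4), its norm is at most $(\omega+10\alpha+25\omega\alpha^2)\|h\|\le(\omega+11\alpha)\|h\|$. It is a limit of difference quotients of rank-$r$ matrices, so its rank is at most $2r$.

We have $C+C_h=P_1M'+\widetilde C_h$ and $B+B_h=M'P_2+\widetilde B_h$. Expanding $(C+C_h)M'^{-1}(B+B_h)$ with these identities yields
$$R_z(h)=\begin{pmatrix}0&0\\0&\widetilde C_hM'^{-1}\widetilde B_h\end{pmatrix}.$$
By (4), every $h$ satisfies $\|(\widetilde B_h,\widetilde C_h)\|\le(1+10\alpha)\|h\|$. Define
$$a_j=\frac{\|\widetilde C_h^\top p_j\|^2+\|\widetilde B_hq_j\|^2}{(1+10\alpha)^2},\qquad s_j=a_1+\dots+a_j .$$
Then $\sum_ja_j\le\|h\|^2$. The numbers $a_1,\dots,a_j$ do not change when $h$ is replaced by $P_{\mathcal E_j}h$, so also $s_j\le\|P_{\mathcal E_j}h\|^2$.

Apply Lemma 1, the bound (4) at $z+h$, and the inequality $(1+10\alpha)^2\le\beta(1-8\alpha)$. They give
$$|\langle S,R_z(h)\rangle|\le\sum_jw_j\|M'^{-1}\|_{\rm op}\|\widetilde C_h^\top p_j\|\,\|\widetilde B_hq_j\|\le\frac\beta2\sum_j\frac{a_j}{\sqrt{\min\{j,2r\}}}.$$
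This proves (5).

Under the additional hypothesis, $\sqrt{s_j}\le\delta\sqrt j/2$ for $j\le2r$. Therefore
$$\frac{a_j}{\sqrt j}=\frac{(\sqrt{s_j}+\sqrt{s_{j-1}})(\sqrt{s_j}-\sqrt{s_{j-1}})}{\sqrt j}\le\delta\big(\sqrt{s_j}-\sqrt{s_{j-1}}\big).$$
The terms with $j\le2r$ thus sum to at most $\delta\|h\|$. The remaining terms sum to at most $\|h\|^2/\sqrt{2r}$. This proves (6). ∎

**Lemma 5 (One probe).** *Run a probe at a point $z$ with $\|z\|\le3\bar\rho$, and put*
$$d=\|z_\star-z\|,\qquad G=f(X(z+\bar h))-f(X_\star),\qquad K=|\langle\bar S,R_z(z_\star-z)\rangle| .$$
*Then $G\ge d-t-\zeta$. If $G>2t+K$, then $\|z_\star-z^+\|^2\le d^2-t^2$.*

*Proof.* The first claim follows from sharpness and $\|\bar h\|\le t$.

Let $v_i=J_z^*S_i$. Lemmas 1 and 4 give $\|v_i\|\le2\chi$. For $\|h\|\le t$, nonexpansiveness of $\Pi_t$ gives
$$2\eta\langle v_i,h_i-h\rangle\le\|h_i-h\|^2-\|h_{i+1}-h\|^2+4\eta^2\chi^2 .$$
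Sum over $i$ and take $h=-t\bar v/\|\bar v\|$, or $h=0$ if $\bar v=0$. We obtain
$$\frac1N\sum_i\langle v_i,h_i\rangle+t\|\bar v\|\le\frac{2\chi t}{\sqrt N}\le t. \tag{7}$$

Let $h_\star=z_\star-z$, so that $X_\star=X(z)+J_zh_\star+R_z(h_\star)$. The subgradient inequality gives
$$f(X_\star)\ge f(X(z)+J_zh_i)+\langle v_i,h_\star-h_i\rangle+\langle S_i,R_z(h_\star)\rangle .$$
Averaging, and using convexity and (7), we get
$$f(X_\star)\ge f(X(z)+J_z\bar h)+\langle\bar v,h_\star\rangle+t\|\bar v\|-t-K .$$
Applying (5) to a subgradient at $X(z+\bar h)$ shows that
$$f(X(z+\bar h))\le f(X(z)+J_z\bar h)+\beta t^2/2\le f(X(z)+J_z\bar h)+t .$$
The last two displays imply
$$-\langle\bar v,h_\star\rangle\ge t\|\bar v\|+G-2t-K .$$
If $G>2t+K$, then $\bar v\ne0$ and
$$\|z_\star-z^+\|^2=d^2+2t\,\frac{\langle\bar v,h_\star\rangle}{\|\bar v\|}+t^2\le d^2-t^2. \qquad\blacksquare$$

## B Proof of Theorem 1

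Throughout this appendix, $\zeta=0$, $\bar\rho=\rho$ and $\alpha\le\delta/200$.

### B.1 Upper bounds

**The initial point.** We first show that either form of the initial condition implies
$$\|X_0-X_\star\|_F\le2\rho,\qquad \|z_\star\|\le(1+2\alpha)\rho. \tag{8}$$
Under (1) this is immediate.

Suppose instead that $\operatorname{dist}\le\rho$. Since $\rho<\sigma_r(X_\star)$, the infimum defining $\operatorname{dist}$ is attained [TMC21, Lemma 1]. So $X_0=\mathbf L\mathbf R^\top$, where $\mathbf L=\mathbf L_\star+\Delta_L$, $\mathbf R=\mathbf R_\star+\Delta_R$ and
$$\|\Delta_L\Sigma_\star^{1/2}\|_F^2+\|\Delta_R\Sigma_\star^{1/2}\|_F^2\le\rho^2 .$$
Write
$$X_0-X_\star=H+H'-\Delta_L\Delta_R^\top,\qquad H=\Delta_L\mathbf R^\top,\quad H'=\mathbf L\Delta_R^\top .$$
Both $\mathbf L\Sigma_\star^{-1/2}$ and $\mathbf R\Sigma_\star^{-1/2}$ have spectral norm at most $1+\alpha$. Hence $\|H\|_F^2+\|H'\|_F^2\le(1+\alpha)^2\rho^2$. Also $\|\Delta_L\Delta_R^\top\|_F\le\alpha\rho/2$. This gives the first part of (8).

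The matrix $H$ is supported on the first $r$ columns, and $H'$ on the first $r$ rows. They overlap only in the upper left block, where
$$\tfrac12\|H_{11}+H'_{11}\|_F^2\le\|H_{11}\|_F^2+\|H'_{11}\|_F^2 .$$
Since $\omega=\sqrt2$, it follows that $\|z_\star\|\le(1+\alpha)\rho+\alpha\rho/2$. This proves (8).

**Parameters.** Take $t=\delta/1200$.

- In case (a), use the root $0$, the radius $\rho_0=(1+2\alpha)\rho$, and descent moves only.
- In case (b), use the same root and radius, and all moves.
- In case (c), use $\rho_0=\sqrt r$ and all moves. As roots, take a $\sqrt r$-net of the ball $\|z\|\le2\rho$. The dimension is at most $2nr$, so $(5\rho/\sqrt r)^{2nr}$ roots suffice.

**Correctness.** Call a node $z$, reached by moves of total weight $w$, *good* if
$$\|z-z_\star\|^2\le\rho_0^2-wt^2 .$$
Some root is good. A good node has $w\le\rho_0^2/t^2$ and $\|z\|\le\|z_\star\|+\rho_0\le3\rho$, so it is never discarded.

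We claim that a good node with $G>0.01$ has a good child. Use the notation of Lemma 5.

Suppose first that we are in case (b) or (c), and that $\|P_{\mathcal E_j}h_\star\|>\delta\sqrt j/2$ for some $j\le2r$. Choose $u\in\mathcal N_j$ within distance $1$ of $P_{\mathcal E_j}h_\star/\|P_{\mathcal E_j}h_\star\|$. Then $\langle u,h_\star\rangle\ge\delta\sqrt j/4$, and
$$\Big\|h_\star-\frac{\delta\sqrt j}4u\Big\|^2\le d^2-\frac{\delta^2j}{16}\le d^2-jt^2 .$$
This jump leads to a good child.

Otherwise, apply (5) in case (a) and (6) in cases (b) and (c). Since $d\le\rho_0$, all three cases give
$$K\le(1+30\alpha)\Big((1+2\alpha)(1-\delta)+\frac\delta2\Big)d\le\Big(1-\frac\delta4\Big)d .$$
Taking a convex combination of $G>0.01$ and $G\ge d-t$, we obtain
$$G>\frac\delta{400}+\Big(1-\frac\delta4\Big)(d-t)\ge3t+K-t=2t+K .$$
By Lemma 5, the descent move leads to a good child. This proves the claim.

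The search tree is finite, so some probed node has $G\le0.01$. The returned candidate has rank $r$ and no larger loss. By sharpness, it is within $0.01$ of $X_\star$.

**Query count.** Let $m=\lfloor\rho_0^2/t^2\rfloor=O(\rho_0^2/\delta^2)$. In case (a) there are at most $m+1$ nodes.

In the other cases, each node has at most $1+3^{2rj}\le10^{rj}$ moves of weight $j$. An integer $w$ can be written as an ordered sum of positive integers in at most $2^w$ ways. Each root therefore has at most $20^{rw}$ descendants of total weight $w$, and its tree has at most $2\cdot20^{rm}$ nodes.

A node costs at most $5\chi^2$ queries, which proves the upper bounds in (a) and (b). In case (c), the total is at most
$$\chi^2\,(5\rho/\sqrt r)^{2nr}\,e^{O(r^2/\delta^2)} .$$
This has the claimed form because $r\le n$ and $\log(\rho/\sqrt r)\ge1$.

### B.2 Lower bounds

In case (b), take $k=\max\{1,\lfloor\rho^2/16\rfloor\}$. Then $\rho^2/32\le k\le2r\le n-r$. In case (c), take $k=n-r$, so that $\bar k=2r$. In both cases $\rho\ge2(1+\delta)\sqrt{\bar k}$. Set
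$$\gamma=1-\frac{2\sqrt{\bar k}}{(1-5\alpha)\rho}.$$
Since $(1-5\alpha)(1+\delta)\ge1+\delta/2$, we have $\gamma\ge\delta/3$. Condition (3) holds with equality, and
$$(1-\alpha)\rho\sqrt{1-\gamma^2}\ge(1-5\alpha)\rho(1-\gamma)=2\sqrt{\bar k}\ge2 .$$
Proposition 1 therefore applies to every algorithm that reaches error $2$.

In case (b), the resulting number of queries is at least
$$\tfrac13e^{\delta^2(kr-1)/18}\ge\tfrac14e^{\delta^2r\rho^2/576}.$$

In case (c), we have $kr-1\ge nr/3$ and $1-\gamma^2\le2(1-\gamma)\le6\sqrt r/\rho$. Hence
$$\log\frac1{1-\gamma^2}\ge\max\Big\{\frac{\delta^2}9,\ \log\frac{\rho}{6\sqrt r}\Big\}\ge c\,\log\frac\rho{\sqrt r}$$
for some $c>0$ depending only on $\delta$. This gives the lower bound in (c). ∎

## C Proof of Theorem 2

**Part (a).** If $\psi=\rho$, return $X_0$. Otherwise $\psi$ is the smaller root of $d-d^2/2-\zeta$, and $\rho$ lies strictly between the two roots. After shrinking $\delta$, we may assume $\delta\le\rho-\psi$. Put
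$$I=[\psi+\delta/4,\ \rho],\qquad m=\min_{d\in I}\big(d-d^2/2-\zeta\big)>0,\qquad t=\tfrac14\min\{m,\delta\}.$$
Take $\chi$ so large that $\alpha\le1/200$ and $15\alpha\rho^2<m/4$. Perform descent moves from $z=0$, with $\omega=1$. Initially $d=\|z-z_\star\|\le\rho$.

If $d\in I$, then Lemma 5 and (5) give
$$G-2t-K\ge d-\zeta-3t-\tfrac\beta2d^2\ge m-3t-15\alpha\rho^2>0 .$$
So the move decreases $d^2$ by at least $t^2$. If $d<\psi+\delta/4$, the next distance is at most $\psi+\delta/2$, because the move has length at most $t$.

It follows that $d\le\rho$ throughout, so $\|z\|\le2\rho$ and the lemmas continue to apply. The region $d\le\psi+\delta/2$ is entered within $\lceil\rho^2/t^2\rceil$ moves and is never left. After that many moves, return $X(z)$. By the derivative bound in Lemma 4, its error is at most $(1+11\alpha)(\psi+\delta/2)$. This is at most $\psi+\delta$ for large $\chi$.

**Part (b).** If $\psi=\rho$, let $\rho'=\rho$. Otherwise, pick any $\rho'\in(\psi-\delta,\psi)$. In both cases,
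$$\psi-\delta<\rho'\le\rho,\qquad \rho'^2/2>\rho'-\zeta .$$
An instance with radius $\rho'$ is also an instance with radius $\rho$.

Apply Proposition 1 with radius $\rho'$ and $k=1$. By the strict inequalities above, there is a fixed $\gamma\in(0,1/2]$ such that, for all large $\chi$, condition (3) holds and $(1-\alpha)\rho'\sqrt{1-\gamma^2}\ge\psi-\delta$. The number of queries is then at least
$$\tfrac13e^{\gamma^2(r-1)/2}\ge\tfrac14e^{\gamma^2r/2}. \qquad\blacksquare$$

## D Proof of Proposition 1

We use repeatedly that $b\le\alpha$, $1/\chi\le\alpha$ and $\sqrt2\,\chi b(1+b)\le\rho$.

**The initial condition.** We have $X_U=\chi VV^\top$, where $V$ stacks $I_r$, $bU$ and a zero block. So $X_U$ has rank $r$, and its nonzero singular values lie in $[\chi,\chi(1+b^2)]$. Also
$$\|X_0-X_U\|_F\le\chi\sqrt{2b^2+b^4}\le\rho .$$
The factors of $X_U$ are $\mathbf L_\star=\mathbf R_\star=\sqrt\chi\,VO$ for some orthogonal $O$. Aligning the factors of $X_0$ by the same $O$ gives $\operatorname{dist}^2\le2\chi^2b^2(1+b^2)\le\rho^2$.

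**Convexity and Lipschitz continuity.** The function $f_U$ is $\chi$ times the distance to a convex set in the norm $\|\cdot\|_\sharp$. It is therefore convex and $\chi$-Lipschitz in that norm. By Lemma 2, it satisfies Definition 1. Clearly $f_U\ge0=f_U(X_U)$.

**Sharpness.** Let $Y=\sum_i\lambda_iX_{U_i}\in\mathcal C_0$, and put
$$\bar U=\sum_i\lambda_iU_i,\qquad \Lambda=\sum_i\lambda_iU_iU_i^\top-\bar U\bar U^\top .$$
Then $0\preceq\Lambda\preceq I_k$ and $\operatorname{tr}\Lambda=1-\|\bar U\|_F^2\ge1-\gamma^2$. On the leading $r+k$ coordinates,
$$Y=\chi\,\Gamma\begin{pmatrix}I_r&0\\0&b^2\Lambda\end{pmatrix}\Gamma^\top,\qquad \Gamma=\begin{pmatrix}I_r&0\\ b\bar U&I_k\end{pmatrix}.$$
Since $\|\Gamma^{-1}\|_{\rm op}\le1+b$, each singular value of $Y$ is at least $\chi/(1+b)^2$ times the corresponding singular value of the middle matrix. Consequently,
$$(\chi-1)\,\tau(Y)\ge\frac{(\chi-1)\chi b^2(1-\gamma^2)}{(1+b)^2}\ge(1-5\alpha)\,\frac{\rho^2(1-\gamma^2)}2 .$$

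Two positive semidefinite matrices of trace one are within Frobenius distance $\sqrt2$ of each other. Thus
$$\|Y-X_U\|_F\le\sqrt2\,\chi b(1+\gamma)+\sqrt2\,\chi b^2\le\rho(1+\gamma).$$
Together with (3), the last two displays give
$$(\chi-1)\,\tau(Y)/\sqrt{\bar k}\ \ge\ \|Y-X_U\|_F-\zeta. \tag{9}$$

Every $Z\in\mathcal C_U$ has the form $(1-a)X_U+aY$ with $a\in[0,1]$ and $Y\in\mathcal C_0$. It is positive semidefinite of rank at most $r+k$, and concavity gives $\tau(Z)\ge a\,\tau(Y)$. If $\operatorname{rank}(X)\le r$, then Lemma 2 and (9) yield
$$\begin{aligned}\chi\|X-Z\|_\sharp&\ge\|X-Z\|_F+(\chi-1)\,a\,\tau(Y)/\sqrt{\bar k}\\&\ge\|X-Z\|_F+\|Z-X_U\|_F-a\zeta\\&\ge\|X-X_U\|_F-\zeta .\end{aligned}$$
Minimizing over $Z$ verifies Definition 2.

**What one query reveals.** Let $f_0(X)=\chi\min_{Z\in\mathcal C_0}\|X-Z\|_\sharp$. This function does not depend on $U$, and $f_U\le f_0$. Fix a query $X$, let $S$ be the least-norm element of $\partial f_0(X)$, and put
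$$\ell(X')=f_0(X)+\langle S,X'-X\rangle .$$
Then $\ell\le f_0$, so $\ell\le0$ on $\mathcal C_0$. Also $\|S\|_{F,2r}\le\chi$, because $f_0$ is $\chi$-Lipschitz in $\|\cdot\|_\sharp$.

Suppose that $\ell(X_U)\le0$. Then $\ell\le0$ on $\mathcal C_U$. For all $X'$ and all $Z\in\mathcal C_U$,
$$\ell(X')\le\langle S,X'-Z\rangle\le\chi\|X'-Z\|_\sharp .$$
Hence $\ell\le f_U\le f_0$, with equality at $X$. It follows that $f_U(X)=f_0(X)$ and $S\in\partial f_U(X)\subseteq\partial f_0(X)$. The oracles for $f_U$ and $f_0$ therefore give the same answer at $X$.

Let $\Omega=\{U:\ell(X_U)>0\}$, and suppose it is nonempty. Every convex combination of elements of $\Omega$ has Frobenius norm greater than $\gamma$. Otherwise, the same combination of the matrices $X_U$ would be a point of $\mathcal C_0$ at which $\ell>0$. So the least-norm point $W$ of the closed convex hull of $\Omega$ satisfies $\|W\|_F\ge\gamma$. Every $U\in\Omega$ has $\langle U,W\rangle\ge\|W\|_F^2$, and hence
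$$\|U-W\|_F^2\le1-\|W\|_F^2\le1-\gamma^2 .$$
Thus $\Omega$ lies in a ball of radius $s=\sqrt{1-\gamma^2}$.

**Counting queries.** Draw $U$ uniformly from the unit sphere of $\mathbb R^{k\times r}$. Fix the random seed of an algorithm with budget $T$, run it against $f_0$, and call its output $\widehat X$. By induction on the queries, the run against $f_U$ is identical unless $U$ lies in one of $T$ fixed balls of radius $s$.

Let $W=(\widehat X_{21}+\widehat X_{12}^\top)/(2\chi b)$, where the blocks are those occupied by $U$ and $U^\top$ in $X_U$. Then
$$\|\widehat X-X_U\|_F\ge\sqrt2\,\chi b\,\|W-U\|_F=\frac{\rho}{1+\alpha}\|W-U\|_F .$$
So $\widehat X$ has error at most $(1-\alpha)\rho s$ only if $U$ lies in one further ball of radius $s$.

By Lemma 3, the success probability is at most $\frac12(T+1)s^{kr-1}$. This bound holds for every seed, so it also holds on average. Success with probability $2/3$ therefore requires
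$$T\ge\tfrac43s^{-(kr-1)}-1\ge\tfrac13s^{-(kr-1)}. \qquad\blacksquare$$

## E Proof of Proposition 2

Let $d=2/(\chi-3)$. Take $X_0=e_1e_1^\top$ and $X_\star=xx^\top$, where $x=(\cos\phi,\sin\phi)^\top$ and $\sin\phi=d/\sqrt2$. Then $\sigma_1(X_\star)=1$ and $\|X_0-X_\star\|_F=d$.

Put $E_1=(X_0-X_\star)/d$ and $S=-(2/d)e_2e_2^\top$. Since $\langle S,E_1\rangle=1$, there is an orthonormal basis $E_1,\dots,E_4$ of $\mathbb R^{2\times2}$ with $S=E_1+aE_2$ and $0\le a\le2/d$. Define
$$\mathcal A(M)=\big(\langle E_1,M\rangle,\ (a+1)\langle E_2,M\rangle,\ \langle E_3,M\rangle,\ \langle E_4,M\rangle\big).$$
For every $M$,
$$\|M\|_F\le\|\mathcal A(M)\|_1\le\sqrt{(a+1)^2+3}\,\|M\|_F\le\chi\|M\|_F .$$

Write $H=\sum_ih_iE_i$ and $s=|h_2|+|h_3|+|h_4|$. Then
$$f(X_0+H)-f(X_0)=|d+h_1|-d+a|h_2|+s\ge\langle S,H\rangle+s .$$
In particular, $S\in\partial f(X_0)$. Since $Se_1=S^\top e_1=0$, the ScaledSM directions $S\mathbf R_0(\mathbf R_0^\top\mathbf R_0)^{-1}$ and $S^\top\mathbf L_0(\mathbf L_0^\top\mathbf L_0)^{-1}$ both vanish.

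Finally, let $X_0+H$ have rank one with $H$ small. Then $H_{22}=H_{12}H_{21}/(1+H_{11})$, so
$$h_1+ah_2=\langle S,H\rangle=O(\|H\|_F^2).$$
It follows that $\|H\|_F\le|h_1|+s\le(a+1)s+O(\|H\|_F^2)$. Therefore
$$f(X_0+H)-f(X_0)\ge\frac{\|H\|_F}{a+1}-O(\|H\|_F^2),$$
which is positive for all sufficiently small $H\ne0$. ∎
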